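# Positive semidefinite weighted batch means estimators in Markov chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted batch means estimators attach a lag window to nonoverlapping batches. This paper determines how accurate such an estimator can be if it must always return a positive semidefinite matrix. For positively correlated chains, the least mean squared error is asymptotically that of overlapping batch means, including the constant, and is attained by averaging consecutive batch sizes. The rate is therefore $n^{-2/3}$, whereas positive semidefinite spectral variance estimators reach $n^{-4/5}$. If each batch has its own weight, the rate $n^{-2/3}$ can be beaten, but only by a power of $\log n$. If $N$ batch means estimators with arbitrary starting points are combined, the optimal rate is $n^{-2/3}N^{-1/3}+n^{-4/5}$.

## 1 Introduction

A Markov chain Monte Carlo (MCMC) simulation estimates an expectation $\theta=\int g\,dF\in\mathbb R^p$ by running a chain $\{X_t\}$ with invariant distribution $F$ and averaging $Y_t=g(X_t)$. The error of the average $\bar Y$ is usually described by a central limit theorem,
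$$
\sqrt n(\bar Y-\theta)\xrightarrow{d}N_p(0,\Sigma). \tag{1}
$$
Confidence ellipsoids, effective sample sizes and stopping rules all need an estimate of $\Sigma$ (Vats et al., 2019). They cannot use an estimate that has a negative eigenvalue.

Batch means (BM) and overlapping BM (Meketon and Schmeiser, 1984) are always positive semidefinite (PSD). At the best batch size their mean squared error (MSE) has order $n^{-2/3}$ (Flegal and Jones, 2010). Spectral variance (SV) estimators with the cubic Parzen or quadratic spectral window are also PSD and reach $n^{-4/5}$, the best rate for a PSD window (Andrews, 1991).

To bring lag windows to long simulations at low cost, Liu and Flegal (2018) introduced weighted BM estimators, which are linear combinations of BM estimators with different batch sizes. Their flat top version and the lugsail version of Vats and Flegal (2022) correct the bias of BM but can be indefinite. Indefinite estimates are usually repaired after they are computed (Politis, 2011; Vats and Flegal, 2022; Kurtz-Garcia and Flegal, 2026).

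This paper asks whether a better window would make the repair unnecessary. *How accurate can a weighted BM estimator be if it is PSD by construction?* To our knowledge the question has not been studied, and the theory of SV estimators does not answer it. There the Bartlett window is not optimal even among PSD windows of first order (Kolokotrones et al., 2024).

For weighted BM we show that Bartlett's shape is optimal. No PSD weighted BM estimator improves asymptotically on overlapping BM, even when its window is chosen with knowledge of the chain. A simple average of BM estimators attains this bound.

We then examine what causes the barrier. The weighted BM estimator gives all batches of one size the same weight, and it starts every partition at the first observation. Removing the first restriction improves the rate by a logarithmic factor, through a number-theoretic construction. We bound the power of the logarithm above and below but do not determine it. Removing the second restriction leads to an exact trade-off between accuracy and the number of partitions.

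Section 2 defines the estimators and states the assumptions. Section 3 contains the results, Section 4 gives two examples, and Section 5 is a discussion. The proofs are in the appendices.

## 2 Covariance matrix estimation

A *batch* is a set $I=(s,t]=\{s+1,\dots,t\}$ with $0\le s<t\le n$. Write
$$
S_t=\sum_{i\le t}(Y_i-\bar Y),\qquad T_I=S_t-S_s .
$$
We consider estimators
$$
\hat\Sigma=\sum_{I\in\mathcal B}\lambda_I\,T_IT_I^{T}, \tag{2}
$$
where $\mathcal B$ is a family of batches and the weights $\lambda_I$ are nonrandom and of either sign. For earlier work on quadratic estimators and their linear combinations, see Song and Schmeiser (1993) and Aktaran-Kalaycı and Goldsman (2005).

A *lag window* with truncation point $b$ is any real sequence with $w(0)=1$ and $w(k)=0$ for $k\ge b$. Let $\Delta_2w(k)=w(k-1)-2w(k)+w(k+1)$ and $a_k=\lfloor n/k\rfloor$. For $n\ge2b$, the weighted BM estimator of Liu and Flegal (2018) is
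$$
\hat\Sigma_w=\sum_{k=1}^b\lambda_k\sum_{l=0}^{a_k-1}T_{(lk,lk+k]}T_{(lk,lk+k]}^{T},\qquad \lambda_k=\frac{\Delta_2w(k)}{a_k-1}. \tag{3}
$$
Equivalently, $\hat\Sigma_w=\sum_kc_k\hat\Sigma_k$, where $\hat\Sigma_k$ is the BM estimator with batch size $k$ and $c_k=k\Delta_2w(k)$. Summation by parts gives
$$
w(h)=\sum_{k=1}^bc_k(1-h/k)_+ . \tag{4}
$$
Thus the family consists of all linear combinations of BM estimators whose coefficients sum to one. We call a batch $(s,t]$ *aligned* if $t-s$ divides $s$. These are the batches used in (3).

An estimator is *PSD* if it is a positive semidefinite matrix for every data set of length $n$. This property does not depend on $p$, because $v^T\hat\Sigma v$ is the univariate estimator applied to $v^TY_t$.

We measure accuracy one coordinate, or one linear combination of coordinates, at a time. From now on $Y_t$ is therefore real, with autocovariances $\gamma(h)$, and
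$$
\sigma^2=\sum_{h\in\mathbb Z}\gamma(h),\qquad \Gamma=2\sum_{h\ge1}h\gamma(h),\qquad \mathrm{MSE}(\hat\sigma^2)=E(\hat\sigma^2-\sigma^2)^2 .
$$

**Assumption 1.** The process $\{Y_t\}$ is strictly stationary, $EY_1^4<\infty$, $\sigma^2>0$, and
$$
\sum_hh^2|\gamma(h)|<\infty,\qquad \sum_{i,j,k}|\mathrm{cum}(Y_0,Y_i,Y_j,Y_k)|<\infty .
$$

This holds for a stationary geometrically ergodic chain with $4+\delta$ moments, since such a chain is strongly mixing at a geometric rate (Jones, 2004; Andrews, 1991, Lemma 1). The lower bounds also use positive correlation.

**Assumption 2.** We have $\gamma(h)\ge0$ for all $h$, and $\gamma(1)>0$.

Nonnegativity is automatic for reversible chains with a positive Markov operator, such as data augmentation chains (Liu et al., 1994).

## 3 Positive semidefinite weighted BM estimators

### 3.1 Lag windows

Positivity restricts the shape of the window severely. The proof of the following result is in Appendix A.

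**Theorem 1.**

*(a) If $n\ge2b$ and $\hat\Sigma_w$ is PSD, then for $1\le h\le b$,*
$$
\sum_{k\le h}\lambda_k\ge0\qquad\text{and}\qquad\sum_{k\mid h}\lambda_k\ge0. \tag{5}
$$
*If a fixed window gives a PSD estimator for infinitely many $n$, then $(1-w(h))/h$ is nonincreasing in $h\ge1$.*

*(b) Let $\kappa$ be continuous on $[0,\infty)$, with $\kappa(0)=1$, $\kappa=0$ on $[1,\infty)$, and a finite right derivative at $0$. The windows $w(k)=\kappa(k/B)$ give PSD estimators for every real $B\ge1$ and all large $n$ if and only if $\kappa$ is convex.*

For SV estimators convexity is Pólya's sufficient condition for positivity. For weighted BM it is also necessary. Part (a) settles the common windows at every sample size.

*Bartlett*: $\kappa(x)=(1-x)_+$ is convex, so the estimator is PSD.

*Tukey-Hanning*: for $b\ge3$ we have $\Delta_2w(1)=\cos(\pi/b)(\cos(\pi/b)-1)<0$, so (5) fails.

*Flat top and lugsail Bartlett*: the smaller of the two batch sizes has a negative weight, so (5) fails.

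*Cubic Parzen*: here $\kappa(x)=1-6x^2+6x^3$ on $[0,1/2]$, and $\Delta_2w(1)=-12/b^2+36/b^3<0$ for $b\ge4$. The SV estimator is PSD, but the weighted BM estimator is not.

### 3.2 Mean squared error

The main result allows the window to depend in any way on $n$ and on the distribution of the process. Its proof is in Appendix C.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and fix $1/3<\nu<2/3$. Let $\mathcal W_n$ be the set of windows with $b\le n^\nu$ for which $\hat\Sigma_w$ is PSD at sample size $n$. Then*
$$
\lim_{n\to\infty}n^{2/3}\inf_{w\in\mathcal W_n}\mathrm{MSE}(\hat\sigma_w^2)=(12\,\Gamma^2\sigma^8)^{1/3}. \tag{6}
$$
*Moreover, if $B\asymp n^{1/3}$ and $1\le m=o(B)$ are integers, then*
$$
\mathrm{MSE}\Big(\frac1m\sum_{k=B+1}^{B+m}\hat\sigma_k^2\Big)\sim\frac{\Gamma^2}{B^2}+\frac43\Big(1+\frac1{2m}\Big)\frac{\sigma^4B}{n}. \tag{7}
$$
*This average attains (6) when $m\to\infty$ and $B\sim(3\Gamma^2n/(2\sigma^4))^{1/3}$.*

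*Remark 1.* Overlapping BM with batch size $B$ has asymptotic MSE $\Gamma^2/B^2+4\sigma^4B/(3n)$ (Flegal and Jones, 2010). Minimizing over $B$ gives exactly the constant in (6). A PSD weighting can therefore recover the variance lost by not overlapping the batches, and it can gain nothing more.

*Remark 2.* The barrier comes from positivity. When $\gamma$ decays geometrically, the flat top weighted BM estimator with $b$ a large multiple of $\log n$ has MSE $O(n^{-1}\log n)$; see the end of Appendix C. Flat top SV estimators behave in the same way (Politis and Romano, 1995).

### 3.3 Batch-dependent weights

Now keep the aligned batches, but let each have its own weight in (2). Some normalization must replace $w(0)=1$, since otherwise the bias for a given process could be cancelled by rescaling. We call an estimator *calibrated* if it is unbiased for independent and identically distributed data.

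Let $R_n$ be the infimum of the MSE over calibrated PSD estimators (2) that use only aligned batches, of any sizes. Put $\ell_n=\log n/\log\log n$. The next result is proved in Appendix E.

**Theorem 3.** *Under Assumptions 1 and 2 there are constants $c,C>0$ such that, for all large $n$,*
$$
c\,n^{-2/3}\ell_n^{-2/3}\le R_n\le C\,n^{-2/3}\ell_n^{-2/9}.
$$
*The upper bound needs only Assumption 1. It is achieved by an estimator that does not depend on the process and uses batch sizes at most $n^{1/3}$.*

The construction starts from the following identity, valid when $\sum_i\alpha_i=0$:
$$
\Big(\sum_i\alpha_iS_{x_i}\Big)^2=-\sum_{i<j}\alpha_i\alpha_j(S_{x_j}-S_{x_i})^2. \tag{8}
$$
The left side is the square of a tapered batch sum, and tapering reduces bias (Welch, 1967). The right side uses only aligned batches provided that $x_j-x_i$ divides $x_i$ for all $i<j$. Such sets of integers were introduced by Heath-Brown (1984) to study the divisor function. We construct them with nearly equal spacing and show that their copies cover a positive fraction of the sample.

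### 3.4 Shifted batches

A *shifted partition* with size $k$ and offset $r$ cuts $(0,n]$ at all points congruent to $r$ modulo $k$. The incomplete batches at the two ends are retained.

Let $R_{n,N}$ be the infimum of the MSE over calibrated PSD estimators (2) whose batches come from at most $N$ shifted partitions. The sizes, offsets and weights are unrestricted. Appendix F proves the following.

**Theorem 4.** *Under Assumptions 1 and 2, for all large $n$ and uniformly in $N\ge1$,*
$$
R_{n,N}\asymp n^{-2/3}N^{-1/3}+n^{-4/5}.
$$
*The upper bound needs only Assumption 1 and is achieved with weights that are constant within each partition.*

No PSD combination of a bounded number of BM estimators beats the rate $n^{-2/3}$, wherever their batches start. Order $n^{2/5}$ partitions are necessary and sufficient for the rate $n^{-4/5}$.

## 4 Examples

### 4.1 AR(1) model

Let $Y_t=\phi Y_{t-1}+\epsilon_t$ be stationary, with standard normal errors and $0<\phi<1$. Both assumptions hold, and $\Gamma/\sigma^2=2\phi/(1-\phi^2)$. For $\phi=0.9$, the least relative MSE in Theorem 2 is asymptotically $10.25\,n^{-2/3}$.

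By (7), an average of $m$ consecutive batch sizes with the best $B$ exceeds the bound by the asymptotic factor $(1+1/(2m))^{2/3}$, whatever the value of $\phi$.

| $m$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| MSE relative to (6) | 1.310 | 1.160 | 1.066 | 1.033 |

Using cumulative sums, the $p\times p$ version costs $O(np+mnp^2/B)$ operations. Partial overlap also reduces the variance cheaply (Welch, 1987), but it uses batches that are not aligned.

### 4.2 A taper made of aligned batches

Any two of the points $6,8,9,12$ are the endpoints of an aligned batch. Identity (8) gives
$$
(T_{(6,9]}+T_{(8,12]})^2=T_{(6,9]}^2+T_{(6,12]}^2+T_{(8,9]}^2+T_{(8,12]}^2-T_{(6,8]}^2-T_{(9,12]}^2 .
$$
The right side has two negative weights but is never negative. Theorem 3 uses larger identities of this kind.

## 5 Discussion

A weighted BM estimator cannot be both PSD and of smaller order in MSE than ordinary BM. If positivity is required within this family, averaging a few consecutive batch sizes is close to optimal.

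Theorems 3 and 4 show that this conclusion is stable when the family is enlarged. They concern how an estimator is assembled and do not bound its computing time. In particular, the tapered sums in (8) can be computed directly, which is the natural way to obtain a fast PSD estimator with small bias.

The gain in Theorem 3 is asymptotic, and we do not propose that estimator for practical use. The correct power of $\ell_n$, between $2/9$ and $2/3$, remains open. Our bounds do not cover data-dependent weights or nonlinear repairs such as eigenvalue truncation.

## Appendix A. Proof of Theorem 1

(a) Let $e_t$ be the $t$th unit vector. For data with sum zero, $T_I$ is the sum of the data over $I$. Since $ka_k\ge n-k+1\ge b+1$, every partition in (3) covers the points $1,\dots,b+1$.

The points $1$ and $h+1$ lie in different batches of size $k$ exactly when $k\le h$. Hence the data $e_1-e_{h+1}$ give $\hat\sigma_w^2=2\sum_{k\le h}\lambda_k$. Likewise the data $e_h-e_{h+1}$ give $2\sum_{k\mid h}\lambda_k$. This proves (5).

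For a fixed window, $n\lambda_k\to c_k$, so (5) passes to the $c_k$. By (4),
$$
\frac{1-w(h)}h=\sum_k\frac{c_k}{\max(h,k)}.
$$
From $h$ to $h+1$ this decreases by $\sum_{k\le h}c_k/(h(h+1))\ge0$.

(b) If $\kappa$ is convex, all weights are nonnegative. For the converse, fix $x\in(0,1]$ and a prime $q$, and take $B=q/x$ and $\delta=1/B$. The second inequality in (5) gives $c_1+c_q\ge0$. As $q\to\infty$, we have $c_1=\kappa(0)-2\kappa(\delta)+\kappa(2\delta)=o(\delta)$. Therefore
$$
\kappa(x-\delta)-2\kappa(x)+\kappa(x+\delta)=c_q/q\ge-o(\delta^2)
$$
along a sequence $\delta\to0$. The same bound is trivial for $x>1$.

Suppose $\kappa$ is not convex. After subtracting a chord and adding $\epsilon x^2$ with $\epsilon>0$ small, we obtain a function with a local maximum at some $x>0$. There the second difference of $\kappa$ is at most $-2\epsilon\delta^2$ for all small $\delta$, a contradiction. ∎

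## Appendix B. Preliminaries for Theorems 2–4

Assumption 1 holds from here on. We take $\theta=0$ and extend the process to all integer times. Constants may depend on the process and on any fixed constant $K$ in a statement.

For a finitely supported symmetric array $A$, put
$$
Q_A=\sum_{s,t}A_{st}Y_sY_t,\qquad W_A(h)=\sum_tA_{t,t+h}.
$$
With $R=(\gamma(s-t))_{s,t}$, we have
$$
\mathrm{Cov}(Q_A,Q_{A'})=2\,\mathrm{tr}(ARA'R)+\sum_{s,t,u,v} A_{st}A'_{uv}\,\mathrm{cum}(Y_s,Y_t,Y_u,Y_v), \tag{9}
$$
$$
EQ_A=W_A(0)\sigma^2-2\sum_{h\ge1}\gamma(h)\,[W_A(0)-W_A(h)]. \tag{10}
$$

Let $P$ be the $n\times n$ centering matrix. The estimator (2) equals $Q_M$ with $M=\sum_I\lambda_IP1_I1_I^TP$. It is calibrated exactly when $\mathrm{tr}\,M=1$.

Any PSD $n\times n$ matrix $M$ can be written as $M_{st}=\langle u_s,u_t\rangle$. Set $u_t=0$ outside $[1,n]$ and $v_s=u_s-u_{s+1}$. Then
$$
2[W_M(0)-W_M(h)]=\sum_{t\in\mathbb Z}\|v_t+\dots+v_{t+h-1}\|^2\le2h^2[W_M(0)-W_M(1)]. \tag{11}
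$$
Also $|W_M(h)|\le W_M(0)$.

For a PSD estimator (2) and $1\le s<t<n$,
$$
\langle v_s,v_t\rangle=0\quad\text{unless }(s,t]\in\mathcal B. \tag{12}
$$
Indeed, $1_I^TP(e_s-e_{s+1})$ vanishes unless $s$ is an endpoint of $I$.

**Lemma 1.** *Let $1\le B\le n$. Suppose the indices of $A$ lie in an interval of at most $Kn$ integers, $|A_{st}|\le K/n$, and $A_{st}=0$ for $|s-t|>KB$.*

*(i) $\mathrm{Var}\,Q_A=O(B/n)$.*

*(ii) If $\sum_{s,t}|A_{s+1,t}-A_{st}|\le K$, then $\mathrm{Var}\,Q_A=2\sigma^4\|A\|_F^2+O(1/n)$.*

*(iii) If the indices lie in $[1,n]$, then $\|Q_{PAP}-Q_A\|_{L^2}$ and $\mathrm{tr}(PAP)-\mathrm{tr}\,A$ are $O(B/n)$.*

*Proof.* The cumulant term in (9) is $O(1/n)$. Also $\mathrm{tr}(ARAR)\le\|R\|^2\|A\|_F^2=O(B/n)$, which gives (i).

For (ii), write
$$
\mathrm{tr}(ARAR)=\sum_{i,j}\gamma(i)\gamma(j)\sum_{s,t}A_{st}A_{s+i,t+j}.
$$
The inner sum is within $K^2(|i|+|j|)/n$ of $\|A\|_F^2$.

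For (iii), summability of the covariances and cumulants gives $\|\sum x_tY_t\|_{L^4}\le C\|x\|_2$. We have $\|A\mathbf 1\|_2=O(B/\sqrt n)$ and $\mathbf 1^TA\mathbf 1=O(B)$. Apply these bounds to
$$
Q_{PAP}-Q_A=-2\bar Y\,\mathbf 1^TAY+\bar Y^2\,\mathbf 1^TA\mathbf 1,\qquad \mathrm{tr}(PAP)=\mathrm{tr}\,A-\mathbf 1^TA\mathbf 1/n. \qquad ∎
$$

**Lemma 2.** *Let $M$ be a PSD $n\times n$ matrix with $\mathrm{tr}\,M\le2$. For an integer $1\le B\le n$, put $f(h)=(1-|h|/B)_+$ and $\Psi=\sum_hW_M(h)f(h)$. Then*
$$
\mathrm{Var}\,Q_M\ge\frac{3\sigma^4(\Psi-C)_+^2}{(n+2B)(B+C)}.
$$

*Proof.* Let $A_{st}=f(s-t)/n$ for $s,t\in[1-B,n+B]$, and let $A_{st}=0$ otherwise. Since $\sum_h f(h)^2=2B/3+1/(3B)$, Lemma 1(ii) gives
$$
\mathrm{Var}\,Q_A\le\tfrac43\sigma^4(n+2B)(B+C)/n^2 .
$$

By (9), $\mathrm{Cov}(Q_M,Q_A)=2\sigma^4\Psi/n+\mathrm{tr}(M\Xi)$, where for $s,t\in[1,n]$
$$
\Xi_{st}=2\sum_{i,j}\gamma(i)\gamma(j)(A_{s+i,t+j}-A_{st})+\sum_{u,v}A_{uv}\,\mathrm{cum}(Y_s,Y_t,Y_u,Y_v).
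$$
For each $s\in[1,n]$,
$$
\sum_{t=1}^n|A_{s+i,t+j}-A_{st}|\le2(|i|+|j|)/n .
$$
When $|i|,|j|\le B$, this holds because $f$ has total variation 2. Otherwise it holds because every row of $A$ sums to at most $B/n$.

The symmetric matrix $\Xi$ thus has absolute row sums $O(1/n)$. Since $M$ is PSD, $|\mathrm{tr}(M\Xi)|\le\|\Xi\|\,\mathrm{tr}\,M=O(1/n)$. The result follows from $\mathrm{Cov}(Q_M,Q_A)^2\le\mathrm{Var}\,Q_M\,\mathrm{Var}\,Q_A$. ∎

Let $G(\mathcal B)$ be the graph on $\{1,\dots,n-1\}$ that joins $s<t$ when $(s,t]\in\mathcal B$. Its *fractional chromatic number* is the least total weight of a nonnegatively weighted family of independent sets that covers each vertex with weight at least one. The first step in the next proof is a standard use of such covers; compare Lovász (1979) and Janson (2004).

**Lemma 3.** *Suppose Assumption 2 holds and $G(\mathcal B)$ has fractional chromatic number at most $\chi$, where $\chi\ge1$. For $n\ge n_0$, every calibrated PSD estimator (2) satisfies*
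$$
\mathrm{MSE}\ge c\,[\,n\min(\chi,n^{1/5})\,]^{-2/3},
$$
*where $c>0$ and $n_0$ depend only on the process.*

*Proof.* Add the singletons $\{0\}$ and $\{n\}$ to a fractional cover, each with weight one. This gives sets $V_j$ with weights $\pi_j$ such that $\sum_j\pi_j\le\chi+2$, and each $s\in[0,n]$ is covered with weight $d_s\ge1$. By (12), the vectors $v_s$ are orthogonal within each $V_j$. For any $I\subset[0,n]$, the Cauchy–Schwarz inequality gives
$$
\Big\|\sum_{s\in I}v_s\Big\|^2=\Big\|\sum_j\pi_j\sum_{s\in I\cap V_j}\frac{v_s}{d_s}\Big\|^2\le(\chi+2)\sum_{s\in I}\|v_s\|^2 .
$$
Put $\beta=1-W_M(1)$. Then (11) yields
$$
0\le1-W_M(h)\le\min(\chi+2,h)\,h\beta .
$$

Let $J=\min(\chi,n^{1/5})$ and $B=\lfloor(n/J^2)^{1/3}\rfloor$. Then $B\ge\lfloor n^{1/5}\rfloor$ and $\min(\chi+2,B)\le3J$.

If $\beta\ge1/(6JB)$, then (10) and Assumption 2 show that the absolute bias is at least $2\gamma(1)\beta\ge c(nJ)^{-1/3}$.

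Otherwise $W_M(h)\ge1/2$ for $|h|\le B$, so $\Psi\ge B/2$. By Lemma 2 the variance is at least $cB/n\ge c'(nJ)^{-2/3}$. ∎

## Appendix C. Proof of Theorem 2

Let $M$ be the matrix of (3), and write
$$
W=W_M,\qquad \tau=\mathrm{tr}\,M,\qquad \rho=\sum_k|\lambda_k|,\qquad \beta(h)=n\sum_k\frac{\lambda_k}{\max(h,k)}.
$$

**Lemma 4.** *For every window and every $h\ge1$,*
$$
|\tau-1|\le\rho b^2/n,\qquad |\tau-W(h)-h\beta(h)|\le4h\rho. \tag{13}
$$
*Consequently,*
$$
\sigma^2-E\hat\sigma_w^2=2\sum_{h\ge1}h\gamma(h)\beta(h)+O(\rho+\rho b^2/n). \tag{14}
$$

*Proof.* We have $\tau=\sum_k\lambda_ka_kk(1-k/n)$ and $1=\sum_kc_k=\sum_k\lambda_kk(a_k-1)$. The difference is $\sum_k\lambda_kk(1-ka_k/n)$, which gives the first bound.

For a function $z$ on $\mathbb Z$, let $\nabla_hz(t)=z(t+h)-z(t)$. Put $z_I=1_I-(|I|/n)1_{(0,n]}$. Then
$$
2(\tau-W(h))=\sum_I\lambda_I\|\nabla_hz_I\|^2 .
$$
Since $\|\nabla_h1_I\|^2=2\min(h,|I|)$, the sum of $\|\nabla_hz_I\|^2$ over the batches of size $k$ is
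$$
2a_k\min(h,k)-\frac{2k}n\big\langle\nabla_h1_{(0,ka_k]},\nabla_h1_{(0,n]}\big\rangle+\frac{a_kk^2}{n^2}\|\nabla_h1_{(0,n]}\|^2 .
$$
The first term is within $2h$ of $2nh/\max(h,k)$. The other two are at most $4h$ and $2h$ in absolute value. This proves (13), and (14) follows from (10). ∎

The coefficients of a general window can be very large. The next lemma shows that positivity controls them.

**Lemma 5.** *Uniformly over $w\in\mathcal W_n$, we have $\rho=o(n^{-2/3})$.*

*Proof.* Take $n\ge3b$, and put $\Lambda=\sum_k\lambda_k$ and $t_0=2b+1$. For $1\le s\le b+1$, every partition covers $s$ and $t_0$ and separates them. Hence $\|u_s-u_{t_0}\|^2=2\Lambda$, and so $\|v_k\|^2\le8\Lambda$ for $1\le k\le b$.

A batch with an endpoint $k\in[1,b]$ does not contain $t_0$, and it contains $1$ only if it is $(0,k]$. Therefore
$$
\langle u_1-u_{t_0},v_k\rangle=\lambda_k .
$$

The endpoints $ld$ and $(l+1)d$ of an aligned batch with $l\ge1$ have different 2-adic valuations. By (12), the vectors $v_1,\dots,v_b$ split into at most $1+\log_2b$ orthogonal families. Bessel's inequality gives $\sum\lambda_k^2\le16\Lambda^2$ within each family. Thus
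$$
\rho\le4\Lambda\sqrt{b(1+\log_2b)} .
$$

Finally, $|n\lambda_k-c_k|\le2k|\lambda_k|$, so $|n\Lambda-1|\le2b\rho$. Since $\nu<2/3$, the right side is $o(n\Lambda)$. Hence $n\Lambda\to1$ and $\rho=O(n^{\nu/2-1}\sqrt{\log n})=o(n^{-2/3})$. ∎

**Lower bound.** Take any $w_n\in\mathcal W_n$ and any subsequence on which $n^{2/3}\mathrm{MSE}$ has a finite limit $L$. By (5),
$$
\beta(h)-\beta(h+1)=\frac n{h(h+1)}\sum_{k\le h}\lambda_k\ge0 .
$$
Since $\beta(h)\to0$ as $h\to\infty$, the function $\beta$ is nonnegative and nonincreasing. By Lemma 5, both $\tau-1$ and the remainder in (14) are $o(n^{-1/3})$.

Fix $H\ge1$ and let $\Gamma_H=2\sum_{h=1}^Hh\gamma(h)>0$. Assumption 2 gives
$$
\sigma^2-E\hat\sigma_w^2\ge\Gamma_H\beta(H)-o(n^{-1/3}).
$$
So $n^{1/3}\beta(H)$ is bounded, and it converges to some $x\ge0$ along a further subsequence.

Fix $\epsilon>0$ and put $B=\lfloor n^{1/3}/(x+\epsilon)\rfloor$. Eventually $\beta(H)+4\rho\le1/B$, and then (13) gives $W(h)\ge\tau-h/B$ for all $h\ge H$. Since $|W|\le\tau\to1$, the quantity in Lemma 2 satisfies $\Psi\ge(2/3+o(1))B$. Adding the squared bias and the variance,
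$$
L\ge\Gamma_H^2x^2+\frac{4\sigma^4}{3(x+\epsilon)}.
$$
Letting $\epsilon\to0$ shows that $x>0$ and
$$
L\ge\min_{y>0}\Big(\Gamma_H^2y^2+\frac{4\sigma^4}{3y}\Big)=(12\Gamma_H^2\sigma^8)^{1/3}.
$$
Now let $H\to\infty$.

**Upper bound.** The average in (7) is PSD, with $\lambda_k=(1+o(1))/(mn)$ uniformly for $B<k\le B+m$. Thus $\rho=O(1/n)$ and $\beta(h)=(1+o(1))/\max(h,B)$ uniformly in $h$. By (14) and dominated convergence, the bias is $-(\Gamma+o(1))/B$.

Let $E_k(s,t)$ indicate that $s$ and $t$ share a batch of size $k$. The estimator is $Q_{PAP}$ with $A=\sum_k\lambda_kE_k$, and all parts of Lemma 1 apply to $A$. In the Frobenius inner product, $\langle E_k,E_k\rangle=a_kk^2\sim nB$.

Now let $k\ne l$, so that $d=\gcd(k,l)<m$, and let $0\le h<B+m$. Except for $O(B)$ values of $t$ at the end of the sample, $E_k(t,t+h)E_l(t,t+h)=1$ exactly when
$$
(t-1)\bmod k<k-h\qquad\text{and}\qquad(t-1)\bmod l<l-h .
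$$
If $t$ is uniform over a common period, these events are independent given $t\bmod d$. Each has conditional probability $(1-h/B)_++O(m/B)$. The period is at most $kl=o(n)$. Summing over $t$ and over lags of both signs gives $\langle E_k,E_l\rangle=(2/3+o(1))nB$, uniformly in $k\ne l$. Therefore
$$
\|A\|_F^2=\frac Bn\Big(\frac23+\frac1{3m}+o(1)\Big).
$$
Parts (ii) and (iii) of Lemma 1 now give (7). The stated choices of $m$ and $B$ give (6). ∎

For Remark 2, the flat top window has $\rho=O(1/n)$. The inequality $|n\lambda_k-c_k|\le2k|\lambda_k|$ and (4) give $\beta(h)=(1-w(h))/h+O(1/n)$. With $b=O(\log n)$, the bias is then $O(\sum_{h>b/2}|\gamma(h)|+1/n)$ by (14). The variance is $O(b/n)$ by Lemma 1.

## Appendix D. Preliminaries for Theorems 3 and 4

The *staircase* with integer cut points $x_1<\dots<x_{2J}$ is
$$
\psi=\frac1J\sum_{i=1}^J1_{(x_i,x_{J+i}]}.
$$
Set $S_t=0$ for $t\notin[0,n]$. Then
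$$
\sum_{t=1}^n\psi(t)(Y_t-\bar Y)=\sum_{i=1}^{2J}\alpha_iS_{x_i},
$$
where $\alpha_i=-1/J$ for $i\le J$ and $\alpha_i=1/J$ otherwise. Identity (8) applies to this sum.

**Lemma 6.** *Let $1\le J\le B\le Kn^{1/3}$. Consider a family of staircases, each with $2J$ cut points whose consecutive gaps lie in $[B/J,KB/J]$. Suppose that each integer lies in at most $\mu$ supports, and that at least $\mu n/(KB)$ supports lie inside $(0,n]$. Then for large $n$, the calibrated multiple of*
$$
\sum_\psi\Big(\sum_{t=1}^n\psi(t)(Y_t-\bar Y)\Big)^2
$$
*is PSD and has MSE at most $C[(JB)^{-2}+B/n]$.*

*Proof.* Each staircase satisfies $0\le\psi\le1$ and $\|\psi\|_1\ge B$, and its support has length between $B$ and $2KB$. Hence $\|\psi\|_2^2\ge B/(2K)$, and only $O(\mu n/B)$ supports meet $(0,n]$.

Let $\tilde\psi=\psi1_{(0,n]}$ and $Z=\sum_\psi\|\tilde\psi\|_2^2\ge\mu n/(2K^2)$. The matrix $A=Z^{-1}\sum_\psi\tilde\psi\tilde\psi^T$ is PSD. It has trace one, entries $O(1/n)$, and bandwidth $O(B)$. By Lemma 1(i), $\mathrm{Var}\,Q_A=O(B/n)$.

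Each staircase has $\|\nabla_1\psi\|^2=2/J$. Truncation alters at most $2\mu$ of those meeting $(0,n]$, and adds at most 2 to this quantity for each. Therefore
$$
1-W_A(1)=\frac1{2Z}\sum_\psi\|\nabla_1\tilde\psi\|^2=O\Big(\frac1{JB}+\frac1n\Big).
$$
By (10), (11) and $\sum h^2|\gamma(h)|<\infty$, the bias of $Q_A$ obeys the same bound. The calibrated estimator is $Q_{PAP}/\mathrm{tr}(PAP)$. By Lemma 1(iii), it is within $O(B/n)$ of $Q_A$ in $L^2$. ∎

Heath-Brown (1987) constructed sets of $r$ integers with the divisibility property below and of size $\exp(O(r^3\log r))$. We also need to control their spacing, so we give a complete proof.

**Lemma 7.** *For all large $r$ there are integers $H\ge1$ and $x_1<\dots<x_r$ such that*

- *$H\le x_{i+1}-x_i\le3H$ for all $i<r$;*
- *$x_j-x_i$ divides $x_i$ for all $i<j$;*
- *the least common multiple $\Pi$ of the differences satisfies $\log\Pi\le Cr^3\log r$, with $C$ absolute.*

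*Proof.* For each prime $q\le2r$, put $e_q=\lceil r/(q-1)\rceil$, and let $U=\prod_{q\le2r}q^{e_q}$. Mertens' estimate $\sum_{q\le y}(\log q)/q=\log y+O(1)$ gives $\log U=O(r\log r)$. Set $V=r^{121r}$ and $H=UV$.

We first choose integers $y_i\in[2iH,(2i+1)H)$ with the following property.

$(*)$ For every prime power, at most one residue class contains two or more of the $y_i$.

*Small primes.* For $q\le2r$, require $y_i$ to be congruent modulo $q^{e_q}$ to the $i$th term of
$$
1,2,\dots,q-1,\ q,2q,\dots,(q-1)q,\ q^2,2q^2,\dots
$$
The first $r$ terms are distinct and less than $q^{e_q}$. Modulo any smaller power of $q$, only the class $0$ can be repeated. So $(*)$ holds for powers of these primes. Together the requirements confine $y_i$ to one class modulo $U$, which leaves $V$ candidates in its interval.

*Large primes.* We choose the $y_i$ in order, so that each prime $q>2r$ divides at most one difference. Given $y_1,\dots,y_{i-1}$, let $\mathcal Q$ be the set of primes above $2r$ that divide one of their differences. It suffices to choose $y_i\not\equiv y_j\pmod q$ for all $j<i$ and $q\in\mathcal Q$. Modulo any other large prime the earlier points are distinct, so that prime divides at most one new difference.

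For large $r$, we have $|\mathcal Q|\le r^2\log_2(2rH)\le r^4$. By Mertens' estimate for $\sum1/q$,
$$
\sum_{q\in\mathcal Q}\frac1q\le1+\sum_{2r<q\le r^4}\frac1q\le3 .
$$
Each $q\in\mathcal Q$ forbids at most $r$ residue classes. If $\delta_q$ is their proportion, then $\delta_q\le1/2$ and $\sum\delta_q\le3r$.

We now apply Brun's pure sieve. By the Chinese remainder theorem, the number of candidates forbidden by all of $j$ given primes is $V\prod\delta_q$, with error at most $r^j$. Truncate inclusion–exclusion at the odd order $24r-1$. Apply the Bonferroni inequalities both to the count and to $\prod(1-\delta_q)$. The number of permitted candidates is then at least
$$
V\Big(\prod_{q\in\mathcal Q}(1-\delta_q)-\frac{(3r)^{24r}}{(24r)!}\Big)-\sum_{j<24r}r^{5j}\ \ge\ V(e^{-6r}-e^{-24r})-r^{120r}.
$$
This is positive for large $r$, so the construction can be completed.

*Translation.* Let $q^e$ be the exact power of a prime $q$ dividing $\Pi$. Choose a pair with $q^e\mid y_j-y_i$, and impose $z\equiv-y_i\pmod{q^e}$. The Chinese remainder theorem gives an integer $z$ that meets all these conditions.

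Suppose $q^{e'}\mid y_l-y_k$ with $k\ne l$. Then $e'\le e$, and $(*)$ gives $y_k\equiv y_i\pmod{q^{e'}}$. Hence $q^{e'}\mid z+y_k$. The points $x_i=z+y_i$ therefore have the divisibility property and the stated gaps. Finally, $\Pi\le(2rH)^{r^2}$ and $\log H=O(r\log r)$. ∎

## Appendix E. Proof of Theorem 3

**Lower bound.** By Lemma 3, it suffices to show that the graph of all aligned batches has fractional chromatic number $O(\ell_n)$.

For a prime $q$, write $s=q^es'$ with $q\nmid s'$, and label $s$ by the pair $(e,\ s'\bmod q)$. Adjacent vertices $s<t$ have different labels. Otherwise $q^{e+1}$ would divide $t-s$, which divides $s$.

Let $J=\lceil4\ell_n\rceil$ and $L=\sum_{q\le J}(\log q)/q$, so that $L\sim\log\log n$. For a prime $q\le J$, the vertices with $e<J/q$ carry at most $(q-1)\lceil J/q\rceil\le2J$ labels. Give each of these label classes the weight $2\log q/(qL)$. The total weight is at most $4J$.

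For any vertex $s$, the primes $q\le J$ that occur in $s$ with exponent at least $J/q$ satisfy
$$
\sum\frac{\log q}q\le\frac{\log s}J\le\frac{\log\log n}4\le\frac L2
$$
when $n$ is large. The remaining primes cover $s$ with weight at least one, as required.

**Upper bound.** Apply Lemma 7 with $r=2J$, where now $J=\lfloor c_0\ell_n^{1/3}\rfloor$. For a small absolute constant $c_0>0$, we have $H\le\Pi\le n^{1/20}$. Put
$$
D=\big\lfloor(n/J^2)^{1/3}/(JH)\big\rfloor,\qquad B=JHD .
$$
For large $n$, we have $n^{1/4}\le D\le n^{1/3}$ and $B\asymp(n/J^2)^{1/3}$.

For integers $d\in(D,2D]$ and $j$, consider the cut points
$$
d(x_i+j\Pi),\qquad 1\le i\le2J. \tag{15}
$$
Their differences divide the corresponding endpoints, so they define aligned batches whenever they lie in $[0,n]$. Their gaps lie in $[B/J,6B/J]$, and their span is less than $12B$. We show that at least $cn/B$ of these configurations have disjoint spans inside $[0,n]$.

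By the prime number theorem, we can choose $\Pi$ distinct primes $d\in(D,2D]$. For each, let
$$
\mathcal A_d=dx_1+d\Pi\,\mathbb Z+\{0,\dots,D-1\}.
$$
This periodic set has density $D/(d\Pi)\in[1/(2\Pi),1/\Pi]$.

For $d\ne d'$, the moduli $d\Pi$ and $d'\Pi$ have greatest common divisor $\Pi$. So $\mathcal A_d\cap\mathcal A_{d'}$ consists of at most $D\lceil D/\Pi\rceil$ classes modulo $dd'\Pi$, and its density is at most $2/\Pi^2$.

Let $z$ be a uniform random integer in $(n/4,n/2]$, and let $Z$ count the sets $\mathcal A_d$ that contain $z$. All the periods above are at most $4D^2\Pi=o(n)$. Probabilities therefore equal densities up to a uniform factor $1+o(1)$, and
$$
EZ\ge\tfrac12-o(1),\qquad EZ^2\le3+o(1).
$$
By the Cauchy–Schwarz inequality, $\Pr(Z>0)\ge1/13$ for large $n$.

Among the starting points $d(x_1+j\Pi)$ in $(n/4-D,n/2]$, select a maximal subset with mutual distances at least $12B$. Every $z$ with $Z>0$ is within $13B$ of a selected point. Hence at least $cn/B$ points are selected. Their configurations (15) have disjoint spans inside $[0,n]$.

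Apply Lemma 6 to the corresponding staircases, with $\mu=1$. By (8), the resulting estimator has the form (2), with aligned batches of size less than $12B\le n^{1/3}$. Its MSE is
$$
O\big((JB)^{-2}+B/n\big)=O\big((nJ)^{-2/3}\big)=O\big(n^{-2/3}\ell_n^{-2/9}\big). \qquad ∎
$$

## Appendix F. Proof of Theorem 4

**Lower bound.** We show that the graph of $N$ shifted partitions has chromatic number at most $2\sqrt{6N}+2$. Lemma 3 then gives the bound.

Suppose a nonempty subgraph has minimum degree at least $2D$, where $D\ge1$ is an integer. For each of its vertices $s$, let $\eta(s)$ be the $D$th smallest length of an edge of the subgraph at $s$. Choose $s_0$ to minimize $\eta$, and put $\eta_0=\eta(s_0)$.

The interval $[s_0-\eta_0,s_0+\eta_0]$ contains at least $D$ neighbors of $s_0$. By the choice of $s_0$, each of them meets at least $D$ edges of length at least $\eta_0$. So there are at least $D^2$ incidences between vertices in this interval and edges of length at least $\eta_0$.

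Every such edge is a complete batch in a partition of size at least $\eta_0$. That partition has at most three cut points in the interval, and each is an endpoint of two of its batches. Hence $D^2\le6N$.

Every nonempty subgraph therefore has a vertex of degree at most $2\lfloor\sqrt{6N}\rfloor+1$. Removing such vertices one at a time and coloring in reverse order proves the claim.

**Upper bound.** Put
$$
J=\max\big\{1,\lfloor\min(\sqrt{N/2},\,n^{1/5})\rfloor\big\},\qquad d=\lceil(n/J^5)^{1/3}\rceil,\qquad B=Jd .
$$
Then $J\asymp\min(\sqrt N,n^{1/5})$ and $B\asymp(n/J^2)^{1/3}$.

For every $j\in\mathbb Z$, take the staircase with cut points $(j+i)d$, $1\le i\le2J$. Lemma 6 applies with $\mu=2J$ and $K=4$. It gives an MSE of order at most
$$
(nJ)^{-2/3}\asymp n^{-2/3}N^{-1/3}+n^{-4/5}.
$$

By (8), this estimator is a multiple of
$$
-\sum_{i<i'}\alpha_i\alpha_{i'}\sum_{j\in\mathbb Z}\big(S_{(j+i')d}-S_{(j+i)d}\big)^2 .
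$$
With $k=i'-i$, the inner sum is the sum of $T_I^2$ over the $k$ partitions of size $kd$ whose offsets are multiples of $d$. The weights are thus constant within each partition. The number of partitions is at most $\sum_{k<2J}k=J(2J-1)\le N$. ∎

## References

Aktaran-Kalaycı, T. and Goldsman, D. (2005). Linear combinations of overlapping variance estimators for simulations. *Proceedings of the 2005 Winter Simulation Conference*.

Andrews, D. W. K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. *Econometrica*, 59:817–858.

Flegal, J. M. and Jones, G. L. (2010). Batch means and spectral variance estimators in Markov chain Monte Carlo. *Annals of Statistics*, 38:1034–1070.

Heath-Brown, D. R. (1984). The divisor function at consecutive integers. *Mathematika*, 31:141–149.

Heath-Brown, D. R. (1987). Consecutive almost-primes. *Journal of the Indian Mathematical Society*, 52:39–49.

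Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures and Algorithms*, 24:234–248.

Jones, G. L. (2004). On the Markov chain central limit theorem. *Probability Surveys*, 1:299–320.

Kolokotrones, T., Stock, J. H., and Walker, C. D. (2024). Is Newey–West optimal among first-order kernels? *Journal of Econometrics*, 240(2).

Kurtz-Garcia, R. P. and Flegal, J. M. (2026). Inference optimal long run variance estimation with lugsail kernels. arXiv:2606.17369.

Liu, J. S., Wong, W. H., and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika*, 81:27–40.

Liu, Y. and Flegal, J. M. (2018). Weighted batch means estimators in Markov chain Monte Carlo. *Electronic Journal of Statistics*, 12:3397–3442.

Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25:1–7.

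Meketon, M. S. and Schmeiser, B. (1984). Overlapping batch means: something for nothing? *Proceedings of the 1984 Winter Simulation Conference*.

Politis, D. N. (2011). Higher-order accurate, positive semidefinite estimation of large-sample covariance and spectral density matrices. *Econometric Theory*, 27:703–744.

Politis, D. N. and Romano, J. P. (1995). Bias-corrected nonparametric spectral estimation. *Journal of Time Series Analysis*, 16:67–103.

Song, W. T. and Schmeiser, B. W. (1993). Variance of the sample mean: properties and graphs of quadratic-form estimators. *Operations Research*, 41:501–517.

Vats, D. and Flegal, J. M. (2022). Lugsail lag windows for estimating time-average covariance matrices. *Biometrika*, 109:735–750.

Vats, D., Flegal, J. M., and Jones, G. L. (2019). Multivariate output analysis for Markov chain Monte Carlo. *Biometrika*, 106:321–337.

Welch, P. D. (1967). The use of fast Fourier transform for the estimation of power spectra. *IEEE Transactions on Audio and Electroacoustics*, 15:70–73.

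Welch, P. D. (1987). On the relationship between batch means, overlapping batch means and spectral estimation. *Proceedings of the 1987 Winter Simulation Conference*.
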